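\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[linewidth=1pt]{mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\En}{\mathcal{E}}
\newcommand{\If}{I_{\mathrm{free}}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Price of Stopping in Reach-Avoid Control Architectures under Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent control architecture makes reach-avoid planning tractable by driving all noise-free states to zero at scheduled times. We determine how much safety these stops cost when a corridor must be kept under Brownian position noise, in the small-noise limit. For a point mass with bounded acceleration and a sufficiently long horizon, we compute the optimal failure exponent for every stopping period. The loss does not vanish as stops become rare: for all large periods, an optimal failure probability $p$ turns into $p^{1/\sqrt3+o(1)}$, as if two thirds of the thrust were removed. For translation-invariant linear systems of relative degree at least two with symmetric input limits, at least $22\%$ of the exponent is lost in sufficiently narrow corridors, whatever the period. Finally, if the point mass may time each stop within a long window, the loss is inversely proportional to the window length, and we find the sharp constant.
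\end{abstract}

\section{Introduction}
Layered controllers scale because the planner sees fewer states than the plant has. Schmid, Choi, So and Fan \cite{source} achieve such a reduction for stochastic reach-avoid problems through the terminal set of a Model Predictive Controller (MPC). It returns all deterministically evolving states to zero whenever the Dynamic Programming (DP) layer issues a command. Their quadcopter therefore comes to rest every $2.5$ seconds, and the DP runs in two dimensions rather than twelve. They note that this may cost performance, but leave the cost unquantified. One might expect it to disappear when stops are rare. We show that it does not.

Related work falls into two groups. The first transfers guarantees from a reduced model to the plant, using simulation functions \cite{stamouli25,stamouli26}, barrier functions \cite{ames} or error bounds for reduced-order MPC \cite{pabon}; see \cite{matni} for an overview. These results certify particular designs, whereas our question concerns the best design that an interface permits.

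The second group minimizes escape probabilities under small noise, which leads to differential games against a disturbance that pays for its energy \cite{fleming,dupuis,boue}. Explicit results exist for linear feedback \cite{meerkov}, and for bounded inputs when only the terminal miss matters \cite{davis}. We borrow the game viewpoint. To our knowledge, the game has not been solved under rest constraints. Our comparison of scheduled and triggered stops follows the spirit of \cite{astrom}, which compares periodic and event-based sampling.

\textbf{Problem Formulation.}
Consider a lateral position $y\in\mathbb R$ and a deterministic state $\xi$ with
\begin{equation}\label{sys}
dy=v\,dt+\sigma\,dW,\quad v=c^\top\xi,\quad \dot\xi=A\xi+Bu,
\end{equation}
where $y(0)=0$, $\xi(0)=0$ and $W$ is a Brownian motion. This is one noisy coordinate of the model in \cite{source} with $A_{c,1}=0$, $B_{c,1}=0$ and white noise. The input set $\mathcal U$ is compact, convex and symmetric about the origin, and the state constraint set $\mathcal G$ is a neighborhood of the origin.

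A controller is any nonanticipative, possibly randomized, input with $u\in\mathcal U$ and $\xi\in\mathcal G$ almost surely on $[0,T]$, where $T=N\Delta$. We compare three classes. \emph{Free} controllers have no further constraint. \emph{Scheduled} controllers satisfy $\xi(k\Delta)=0$ for $k=1,\dots,N$. \emph{Windowed} controllers reach $\xi=0$ somewhere in each interval $[k\Delta-\omega,k\Delta]$, where $\omega\le\Delta$.

\begin{mdframed}
For each class, find the failure exponent
\begin{align*}
I&=\lim_{\sigma\to0}-\sigma^2\log p(\sigma),\\
p(\sigma)&=\inf_u\ \mathbb P\Big(\max_{t\le T}|y(t)|>L\Big).
\end{align*}
\end{mdframed}

We write $\If$, $I_\Delta$ and $I_{\Delta,\omega}$ for the three exponents. The dimension-reduced architecture of \cite{source} is a scheduled controller. Hence $I_\Delta$ limits it for every command set, grid, MPC cost and sampling rate.

\textbf{Running Example.}
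The \emph{point mass} has $\xi=v$, $\dot v=u$, $|u|\le a$, and either no speed limit or one of at least $\sqrt{2aL}$. It models a quadcopter with bounded tilt and a fast attitude loop. Its natural time scale is $\tau_0=\sqrt{2L/(3a)}$. In the full linearized quadcopter, the input reaches $y$ through four integrators instead of two.

\textbf{Contributions.}
\begin{itemize}
\item For the point mass and long enough horizons, we compute $I_\Delta$ for every $\Delta$. It equals $\If/\sqrt3$ once $a\Delta^2\ge32L/9$. As $T\to\infty$, the same exponents are the worst case over reach-avoid maps with clearance $L$.
\item For systems \eqref{sys} with a finite relative degree and $N\ge2$, we show that $I_\Delta\le0.78\,\If$ in sufficiently narrow corridors. For relative degree four the factor is $0.67$.
\item For the point mass and $N\ge3$, we prove that $I_{\Delta,\omega}/\If=1-(1+o(1))\tau_0/\omega$ as $\omega/\tau_0\to\infty$.
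\end{itemize}

Section \ref{sec_back} collects the tools, and Sections \ref{sec_sched} and \ref{sec_window} treat scheduled and windowed stops. Section \ref{sec_num} evaluates the formulas and Section \ref{sec_concl} concludes.

\textbf{Mathematical Notation.}
We write $x_+=\max\{x,0\}$, $\Phi$ for the standard normal distribution function, and $\Sign$ for the set-valued sign with $\Sign0=[-1,1]$. An exact value for an exponent asserts that the limit exists. Bounds on exponents hold for both the upper and the lower limit. Differential relations hold almost everywhere.

\section{Background}\label{sec_back}
\textbf{Small-Noise Exponents.}
We need two elementary forms of the link between escape probabilities and games \cite{dupuis,boue}.

\begin{lemma}[Proof in Appendix \ref{app_tools}]\label{lem_upper}
Let $0\le t_0<t_1\le T$. Suppose that any two inputs of a class, started from the same $\xi(t_0)$, yield values of $\int_{t_0}^{t_1}v\,dt$ that differ by at most $2h$. Then, for every $\sigma>0$,
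\[
p(\sigma)\ge2\Phi\Big(-\frac{L+h}{\sigma\sqrt{t_1-t_0}}\Big),\quad\text{so}\quad I\le\frac{(L+h)^2}{2(t_1-t_0)}.
\]
\end{lemma}

For lower bounds, replace the noise by a piecewise continuous disturbance $w$, so that $\dot y=v+w$, and let $\En(t)=\int_0^tw^2$. A \emph{law} is a causal measurable map from $w$ to $u$ that meets the constraints of the class for every $w$. It \emph{rejects $E$ within $L$} if $\En(T)<E$ implies $|y|\le L$ on $[0,T]$.

\begin{lemma}[Proof in Appendix \ref{app_tools}]\label{lem_lower}
If a law of a class rejects $E$ within some $L'<L$, then $I\ge E/2$ for that class.
\end{lemma}

Our energies $E$ depend continuously on $L$, so we construct laws for $L$ itself and then apply the lemma with $L'\uparrow L$. For the point mass we rescale space so that $a=1$. Each point-mass law brakes to rest and stays there once $\En$ reaches $E$, so it only needs to be described while $\En<E$.

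\textbf{Relay Feedback.}
We use relays $u\in-\Sign\zeta(t,y,v)$ with $\partial\zeta/\partial v>0$. In the coordinates $(y,\zeta)$ the closed loops are locally one-sided Lipschitz. They thus have unique forward solutions, which depend causally and continuously on $w$ \cite{filippov}. Along solutions, $\frac{d}{dt}|\zeta|=-u\dot\zeta$.

\section{Scheduled Stops}\label{sec_sched}
\subsection{The Exact Price for the Point Mass}
Starting from rest, a free vehicle can move by $as^2/2$ in time $s$. If it must stop after a fraction $x$ of that time, it can only move by $as^2(x^2/4+(1-x)^2/2)$. This equals $as^2/6$ at $x=2/3$. Since the exponent is set by the most likely way to fail, a single stop suffices to impose this loss. Our main result shows that such noise bursts, possibly extended over $n$ further periods, are the only obstruction.

\begin{theorem}[Proof in Appendix \ref{app_main}]\label{thm_main}
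Consider the point mass with $N\ge2+\lfloor4L/(a\Delta^2)\rfloor$. Then $\If=2\sqrt a\,(2L/3)^{3/2}$ and
\begin{equation}\label{formula}
I_\Delta=\min_{n\in\{0,1,\dots\}}\ \min_{s>0}\ \frac{(L+na\Delta^2/4+as^2/6)^2}{2(n\Delta+s)}.
\end{equation}
In particular $I_\Delta\le\If/\sqrt3$, with equality if $a\Delta^2\ge32L/9$.
\end{theorem}

As $\If$ is proportional to $\sqrt a$, rare stops are equivalent to dividing the thrust by three.

\subsection{A Relay Controller Attaining the Exponent}
The lower bound in \eqref{formula} is the harder direction. A disturbance can provoke a velocity and then reverse, or carry an offset from one stop to the next. The following law makes both unprofitable.

Let $a=1$ and $j=\max\{0,\lfloor4L/\Delta^2-9/8\rfloor\}$, and let $b_*$ be the positive root of $9b^2/2+j\Delta(2b-\Delta/4)=L$. With $D$ the time remaining until the next stop, apply
\begin{equation}\label{law}
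u\in-\Sign z,\quad z=y+\tau v,\quad \tau=\tfrac12\min\{3b_*,D\},
\end{equation}
as long as $|v|<D$. Once $|v|=D$, brake with $u=-\sign v$ until the stop. Near a stop, $z$ is the midpoint of the positions at which the undisturbed vehicle can still be at rest on time.

\begin{proposition}[Proof in Appendix \ref{app_law}]\label{prop_law}
Let $E$ be twice the right-hand side of \eqref{formula}. The above law is scheduled, keeps $|v|\le\sqrt{2L}$, and rejects $E$ within $L$ for every $N$.
\end{proposition}

\subsection{Reach-Avoid Maps}
Consider $d\ge2$ point-mass axes with independent noises, a safe set $\mathcal S\subset\mathbb R^d$ and a target $\mathcal T\subseteq\mathcal S$. The map has \emph{clearance $L$} if the cube $[-L,L]^d$ can be translated within $\mathcal S$, along a polygonal path of some length $\ell$, until it lies in $\mathcal T$. Failure now means not reaching $\mathcal T$ through $\mathcal S$ by time $T$.

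\begin{corollary}[Proof in Appendix \ref{app_maps}]\label{cor_maps}
Fix the free or the scheduled class, and let $N$ and its exponent $I$ be as in Theorem \ref{thm_main}. On every map with clearance $L$, the failure exponent is at least $\frac12(\sqrt{2I}-\ell/\sqrt T)_+^2$. On a sufficiently long straight corridor of half-width $L$, whose length does not depend on $T$, it is at most $I$.
\end{corollary}

\subsection{Higher-Order Systems}
System \eqref{sys} has \emph{relative degree} $q\ge2$ if $c^\top A^iB=0$ for $0\le i<q-2$ and $a:=\max_{u\in\mathcal U}c^\top A^{q-2}Bu>0$. Define
\[
\alpha_q=\frac{(1+4q^{-1/(q-1)})^{1-q}}{q!},
\]
let $\rho_2=1/\sqrt3$, and for $q\ge3$ let
\[
\rho_q=\frac{2q\,\alpha_q^{1/q}}{(2q-1)^{1-1/(2q)}\sin\frac{\pi}{2q}}.
\]

\begin{theorem}[Proof in Appendix \ref{app_general}]\label{thm_general}
Let \eqref{sys} have relative degree $q\ge2$. For all $T,\varepsilon>0$ there is $L_0>0$ such that
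\[
I_\Delta\le(\rho_q+\varepsilon)\If
\]
for all $L<L_0$ and all $\Delta=T/N$ with $N\ge2$. Moreover, $\rho_q<0.78$ for every $q$, and $\rho_4<0.67$.
\end{theorem}

Unlike Theorem \ref{thm_main}, this is only a bound, and we do not claim that it is sharp.

\section{Stops within a Window}\label{sec_window}
The dimension reduction needs $\xi=0$ at the planner's decision times, but it does not need these times to be fixed in advance. With windowed stops, time and position still describe the plant at every decision. This freedom changes the answer.

\begin{theorem}[Proof in Appendix \ref{app_window}]\label{thm_window}
For the point mass,
\[
\frac{I_{\Delta,\omega}}{\If}=1-(1+o(1))\frac{\tau_0}{\omega}\quad\text{as }\ \frac{\omega}{\tau_0}\to\infty,
\]
uniformly over $\Delta\ge\omega$ and $N\ge3$.
\end{theorem}

The remaining loss comes from a faint drift of order $1/\omega$, which keeps the vehicle moving throughout the window. The controller in the proof probes repeatedly for a safe moment to stop. Each unsuccessful probe reveals that the disturbance has spent energy, and this permits a larger next probe.

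\section{Numerical Examples}\label{sec_num}
Table \ref{tab} evaluates \eqref{formula}. For frequent stops, $I_\Delta$ is close to $a\Delta L/2$. Lengthening the period beyond $1.89\sqrt{L/a}$ brings no further gain. Ignoring subexponential factors, an attainable failure probability of $10^{-6}$ then becomes about $3\cdot10^{-4}$.

\begin{table}[h]
\centering
\begin{tabular}{@{}lccccc@{}}\toprule
$\Delta\sqrt{a/L}$ & $0.25$ & $0.5$ & $1$ & $1.5$ & $\ge1.89$\\\midrule
$I_\Delta/\If$ & $0.114$ & $0.224$ & $0.416$ & $0.549$ & $0.577$\\\bottomrule\\
\end{tabular}
\caption{Fraction of the exponent retained by the point mass.}\label{tab}
\end{table}

\section{Conclusion}\label{sec_concl}
For a point mass in a corridor, scheduled stops cost a fixed fraction of the failure exponent however rare they are. Long stopping windows recover almost all of it. These results concern small-noise exponents, and the controllers that attain them are not the tracking MPC of \cite{source}. The exact price for relative degree three or more, and the effect of windows on such systems, remain open.

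\appendices

\section{Proofs of Lemmas \ref{lem_upper} and \ref{lem_lower}}\label{app_tools}
\emph{Lemma \ref{lem_upper}.} Given the past at $t_0$, the displacement $\int_{t_0}^{t_1}v\,dt$ lies in a known interval of length $2h$. So $|y(t_1)|\le L$ forces $\sigma(W(t_1)-W(t_0))$ into a known interval of length $2(L+h)$. This Gaussian increment is independent of the past, and the centered interval is the most probable one. \qed

\emph{Lemma \ref{lem_lower}.} Let $\delta=T/m$. Feed the law with $w=0$ on $[0,\delta)$ and
\[
w=\frac{\sigma}{\delta}\big(W(i\delta)-W((i-1)\delta)\big)\quad\text{on }[i\delta,(i+1)\delta).
\]
This signal can be computed from past states. Since $\En(T)/\sigma^2$ is $\chi^2_{m-1}$-distributed, the event $\En(T)\ge E$ has exponent $E/2$.

The true position differs from the one driven by $w$ by $\sigma W(t)-\int_0^tw$. On $[i\delta,(i+1)\delta]$ this is at most the oscillation of $\sigma W$ over $[(i-1)_+\delta,(i+1)\delta]$. By the reflection principle, one of these oscillations exceeds $L-L'$ with probability at most $2m\exp(-(L-L')^2/(16\sigma^2\delta))$. For large fixed $m$, this has exponent greater than $E/2$. \qed

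\section{Proof of Theorem \ref{thm_main}}\label{app_main}
Let $a=1$, let $E$ be twice the right-hand side of \eqref{formula}, and set
\[
\Psi_n(b)=\tfrac32b^2+n\Delta\big(b-\tfrac\Delta4\big)+\frac{E}{4b}.
\]

\begin{lemma}\label{lem_mult}
\begin{enumerate}
\item[(a)] We have $b_*\le\min\{7\Delta/20,\sqrt{2L}/3\}$. If $L\le9\Delta^2/32$, then $b_*=\sqrt{2L}/3$ and $E=12b_*^3$. Otherwise $b_*\ge\Delta/4$.
\item[(b)] We have $\Psi_0(b_*)\le L$. For every $n$ there is $b\in[b_*/2.1,b_*]$ with $\Psi_n(b)\le L$.
\item[(c)] The minimum in \eqref{formula} is attained at some $n\le4L/\Delta^2$ and $s=3b$ with $b\le b_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_n(b)=4b(L-\frac32b^2-n\Delta(b-\frac\Delta4))$, so that $\Psi_n(b)\le L$ means $f_n(b)\ge E$. The maximizer $b_n>0$ of $f_n$ solves
\[
\varphi_n(b):=\tfrac92b^2+n\Delta\big(2b-\tfrac\Delta4\big)=L,
\]
and $b_*=b_j$. For $X=L+n\Delta^2/4+s^2/6$ and $Y=n\Delta+s$,
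\[
X^2/Y\ge4bX-4b^2Y\ge f_n(b),
\]
with equality at $b=b_n$, $s=3b_n$. Hence $E=\min_nf_n(b_n)$. Note that $f_n(b)$ is nondecreasing in $n$ for $b\le\Delta/4$ and nonincreasing for $b\ge\Delta/4$.

If $L\le9\Delta^2/32$, then $j=0$ and $b_0=\sqrt{2L}/3\le\Delta/4$. So $f_n(b_0)\ge f_0(b_0)=12b_0^3$ for all $n$, and all claims follow.

Otherwise $\frac9{32}+\frac j4\le\frac L{\Delta^2}<\frac9{32}+\frac{j+1}4$. The values of $\varphi_n/\Delta^2$ at $\Delta/6$, $\Delta/4$ and $7\Delta/20$ are $\frac18+\frac n{12}$, $\frac9{32}+\frac n4$ and $\frac{441}{800}+\frac{9n}{20}$. Therefore
\[
\Delta/6\le b_{j+1}<\Delta/4\le b_j\le7\Delta/20,
\]
and $L\ge9b_j^2/2$. For $n\le j$ we get $f_n(b_j)\ge f_j(b_j)$, and for $n>j$ we get $f_n(b_{j+1})\ge f_{j+1}(b_{j+1})$. This proves (b) and places the minimum at $j$ or $j+1\le4L/\Delta^2$.
\end{proof}

\emph{Free class.} Lemma \ref{lem_upper} on $[0,\tau_0]$ with $h=\tau_0^2/2$ gives $\If\le2\tau_0^3$. Conversely, take $u\in-\Sign z$ with $z=y+\tau_0v$, and let $H=|z|+v^2/2$. This function is of Lur'e--Postnikov type, and has the form of the stationary energy of diffusions with inert drift \cite{bass}. It satisfies
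\begin{equation}\label{free}
\dot H=-\tau_0u^2-uw\le\frac{w^2}{4\tau_0},\qquad|y|\le H+\frac{\tau_0^2}2.
\end{equation}
So the relay rejects $4\tau_0^3$ within $3\tau_0^2/2=L$, with $|v|\le\sqrt2\tau_0<\sqrt{2L}$. Thus $\If=2\tau_0^3$.

\emph{Scheduled class.} Take $n,b$ from Lemma \ref{lem_mult}(c), $t_0=\Delta-2b$ and $t_1=(n+1)\Delta+b\le T$. Half the difference of two admissible velocities is $1$-Lipschitz and vanishes at $t_0$ and at every stop. So Lemma \ref{lem_upper} applies with $h=b^2+n\Delta^2/4+b^2/2$ and gives $I_\Delta\le E/2$. Proposition \ref{prop_law} and Lemma \ref{lem_lower} give the reverse inequality.

The term $n=0$ of \eqref{formula} equals $6(\sqrt{2L}/3)^3=\If/\sqrt3$. By Lemma \ref{lem_mult}(a), it is minimal when $L\le9\Delta^2/32$. \qed

\section{Proof of Proposition \ref{prop_law}}\label{app_law}
The law keeps $|v|\le D$, so it is scheduled. We show by induction over the periods that, at each stop, there is an integer $n\ge0$ with
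\begin{equation}\label{hyp}
|y|\le b^2+n\Delta\big(b-\tfrac\Delta4\big)+\frac{\En}{4b}\quad\text{for all }b\in(0,b_*].
\end{equation}
This holds initially with $n=0$. Fix a period with local time $t\in[0,\Delta]$, where $\En(t)$ includes the energy of earlier periods. By symmetry let $y(0)\ge0$. Throughout, $b\in(0,b_*]$. We call the times with $D>3b_*$ the \emph{cruise} and the others the \emph{approach}. Define
\[
H=|z|+\kappa v^2,\quad\kappa=\begin{cases}\frac12&\text{in the cruise,}\\ \frac{\max\{\tau,b_*\}}{4b_*}&\text{in the approach.}\end{cases}
\]
The only possible jump of $H$ within the period is downward.

\emph{Step 1: Dissipation.} Under the relay, $\dot H=-\tau u^2-uw$ in the cruise and when $\tau\le b_*$. In the rest of the approach, $b_*<\tau\le3b_*/2$ and
\[
\dot H=-\tau u^2-uw+\frac{\tau-b_*}{2b_*}uv-\frac{v^2}{8b_*}\le-b_*u^2-uw,
\]
by maximizing over $v$. When braking in the approach, $|v|=2\tau$, $\dot z=w$, $\kappa\ge1/4$ and $\dot\kappa\le0$, so $\dot H\le|w|-\tau$. In all these cases,
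\begin{equation}\label{diss}
\dot H\le(b-\tau)_++\frac{w^2}{4b}.
\end{equation}

\emph{Step 2: Speed.} We claim that $|v|<3b_*$ in the cruise. If $b_*\ge\Delta/4$, the cruise lasts at most $b_*$ and the claim is clear. Otherwise $E=12b_*^3$, and up to the onset of braking, \eqref{hyp} and \eqref{diss} give $v^2/2\le b_*^2+E/(4b_*)=4b_*^2$. So braking never starts in the cruise. Hence \eqref{diss} holds on the whole period, and $|v|\le3b_*\le\sqrt{2L}$.

\emph{Step 3: Before $z$ first vanishes.} Here $v=-\min\{t,\Delta-t\}$ and $y=z-\tau v\ge0$. Since $w\le b+w^2/(4b)$,
\begin{equation}\label{before}
y(t)\le b^2+n\Delta\big(b-\tfrac\Delta4\big)+\frac{\En(t)}{4b}+R_b(t),
\end{equation}
where $R_b(t)=\int_0^t(b-\min\{r,\Delta-r\})\,dr$.

If $D\ge b_*$, then $R_b(t)\le b^2/2$ and $y\le\Psi_n(b)$. If $D\le b_*\le2.1b$, then
\[
R_b(t)-\Delta\big(b-\tfrac\Delta4\big)=\tfrac12D^2-bD\le\tfrac12b^2,
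\]
and $y\le\Psi_{n+1}(b)$. In both cases Lemma \ref{lem_mult}(b) gives $y\le L$. If $z$ has no zero in $[0,\Delta)$, then \eqref{before} at $t=\Delta$ is \eqref{hyp} with $n+1$.

\emph{Step 4: The first zero $t_1$.} We show that
\begin{equation}\label{paid}
H(t_1)\le\frac{\En(t_1)}{4b_*}.
\end{equation}
Let $m=|v(t_1)|\le\min\{t_1,\Delta/2,3b_*\}$, which we may assume positive. Put $\bar\tau=\tau(m)$ and $\beta=\sqrt{2m\bar\tau}/3$. Then $\beta\le b_*$. Also $\beta\le\Delta/6$, because $2m\bar\tau\le m(\Delta-m)$.

At time $m$ we have $v=-m$ and $z\ge0$, so $y(m)\ge\bar\tau m$. Now \eqref{before} with $b=\beta$, followed by the inequality of arithmetic and geometric means, yields
\begin{align*}
\En(m)&\ge4\beta\big(\tfrac12m^2+\bar\tau m-\beta m-\beta^2\big)\\
&=2\beta m^2+\tfrac{28}9\beta\bar\tau m-\tfrac89\bar\tau m^2\\
&\ge\tfrac89(\sqrt7-1)\bar\tau m^2\ge\tfrac75\bar\tau m^2.
\end{align*}
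It remains to check that $4b_*\kappa(t_1)\le7\bar\tau/5$. If $t_1$ is in the cruise, the left side equals $4\bar\tau/3$. Otherwise it equals $\max\{\tau(t_1),b_*\}$. Here $\tau(t_1)\le\bar\tau$, and $\bar\tau\ge\min\{3b_*/2,\Delta/4\}\ge5b_*/7$ by Lemma \ref{lem_mult}(a). This proves \eqref{paid}.

\emph{Step 5: After $t_1$.} We have $\dot\tau=-1/2$ wherever $\tau<b$. So \eqref{diss} and \eqref{paid} give $H\le\En/(4b)+(b-\tau)_+^2$. At $t=\Delta$ this is \eqref{hyp} with $n=0$. With $b=b_*$,
\[
|y|\le H+\frac{\tau^2}{4\kappa}\le\frac E{4b_*}+(b_*-\tau)_+^2+\frac{\tau^2}{4\kappa}.
\]
The last two terms sum to $9b_*^2/8$ in the cruise. In the approach they sum to $b_*\tau\le3b_*^2/2$ if $\tau\ge b_*$, and to at most $b_*^2$ otherwise. Hence $|y|\le\Psi_0(b_*)\le L$. \qed

\section{Proof of Corollary \ref{cor_maps}}\label{app_maps}
Let $\gamma$ traverse the path at constant speed in time $T$. On axis $i$, feed the law with $w-\dot\gamma_i$, where $w$ is as in Appendix \ref{app_tools}. The law then regulates the deviation from $\gamma_i$. Since $\|\dot\gamma_i\|_{L^2}\le\ell/\sqrt T$, its energy budget is respected when $\|w\|_{L^2}<\sqrt E-\ell/\sqrt T$. The proof of Lemma \ref{lem_lower} and a union bound over the axes give the first claim.

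For the second, take $t_0,t_1$ from Appendix \ref{app_main} and $\ell=L+1+at_1^2/2$. Let $\mathcal S=[-L,\ell+L]\times[-L,L]^{d-1}$, and let $\mathcal T$ be its part with first coordinate at least $\ell-L$. With probability tending to one, $\sigma|W_1|<1$ on $[0,t_1]$, and then $\mathcal T$ is not reached by time $t_1$. The increment $W_2(t_1)-W_2(t_0)$ is independent of $W_1$ and the past at $t_0$. So the proof of Lemma \ref{lem_upper} applies to the second axis on this event. \qed

\section{Proof of Theorem \ref{thm_general}}\label{app_general}
\emph{Scheduled class.} There is a stop $t_*\in[T/3,T/2]$. For small $s$ and $x\in(0,1)$, let $t_0=t_*-xs$ and $t_1=t_0+s$. Half the difference of two admissible state trajectories vanishes at $t_0$ and $t_*$, and is $O(s)$ on $[t_0,t_1]$. Its velocity $f$ therefore satisfies $|f^{(q-1)}|\le a+O(s)$, and $f,\dots,f^{(q-2)}$ vanish at $t_0$ and $t_*$.

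On an interval of length $r$, the monic Chebyshev polynomial of the second kind of degree $q-1$ has $L^1$ norm $4^{1-q}r^q$ \cite{korkine}. We integrate $f^{(q-1)}$ by parts against it on $[t_0,t_*]$, and use Taylor's formula on $[t_*,t_1]$. This gives
\[
\Big|\int_{t_0}^{t_1}f\Big|\le(a+O(s))\frac{s^q}{q!}\big(q4^{1-q}x^q+(1-x)^q\big).
\]
The minimum over $x$ is $(a+O(s))\alpha_qs^q$. Choose $s$ with $(2q-1)a\alpha_qs^q=L$. As $L\to0$, Lemma \ref{lem_upper} yields, uniformly in $N$,
\begin{equation}\label{genup}
2I_\Delta\le(1+o(1))\Big(\frac{2q}{2q-1}\Big)^2\big((2q-1)a\alpha_q\big)^{\frac1q}L^{2-\frac1q}.
\end{equation}

\emph{Free class, integrator chain.} First let $v^{(q-1)}=\nu$ with $|\nu|\le a$. For $q=2$ we use the relay in \eqref{free}. For $q\ge3$ we use the Butterworth design of linear-quadratic control \cite{kwakernaak}. Let $P$ be the Hurwitz polynomial with $|P(ix)|^2=1+x^{2q}$ and $P(0)=1$; it has $P'(0)=1/\sin\frac\pi{2q}$. Let the transfer function from $w$ to $v$ be $-1/P(s/\Omega)$.

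For $\Omega=1$, the squared $H_2$ norm from $w$ to $\nu$ is
\[
J=\frac1{2\pi}\int_{\mathbb R}\frac{x^{2q-2}}{1+x^{2q}}\,dx=\frac1{2q\sin\frac\pi{2q}}.
\]
The transfer function to $y$ is $Y(s)=(1-1/P(s))/s$, and
\[
|Y(ix)|^2=-\frac{2\operatorname{Im}Y(ix)}{x}-\frac{x^{2q-2}}{1+x^{2q}}.
\]
By Dirichlet's integral, the first term contributes $Y(0)=2qJ$ to the squared norm, which thus equals $(2q-1)J$. Scaling and the Cauchy--Schwarz inequality give
\[
y^2\le(2q-1)J\En/\Omega,\qquad\nu^2\le J\Omega^{2q-1}\En.
\]
For a suitable $\Omega$ of order $L^{-1/q}$, these bounds equal $L^2$ and $a^2$ when $\En$ equals
\begin{equation}\label{genlow}
E=\frac{a^{1/q}L^{2-1/q}}{J(2q-1)^{1-1/(2q)}}.
\end{equation}
Likewise $|v^{(q-2)}|=O(L^{1/q})$ while $\En\le E$. This also holds for the relay when $q=2$.

\emph{Free class, general system.} Design $\nu$ as above for the bound $(1-\eta)a$, with $\eta>0$ small. Let $u_0\in\mathcal U$ attain $a$, and apply
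\[
u=u_0\,(\nu-c^\top A^{q-1}\xi)/a.
\]
Then $v^{(q-1)}=\nu$, and $\xi$ obeys a fixed linear equation driven by $\nu=\frac d{dt}v^{(q-2)}$. Integration by parts gives $\|\xi\|=O(L^{1/q})$, with a constant depending on $T$. For small $L$ this implies $u\in\mathcal U$ and $\xi\in\mathcal G$. If $\En$ reaches $E$, we set $u=0$, which keeps $\xi\in\mathcal G$ until $T$ for small $L$.

Now apply Lemma \ref{lem_lower}. Dividing \eqref{genup} by \eqref{genlow}, or by $4\sqrt a(2L/3)^{3/2}$ if $q=2$, gives $\rho_q$ as $L\to0$ and then $\eta\to0$.

\emph{Constants.} Direct evaluation gives $\rho_3=0.777\ldots$ and $\rho_4=0.669\ldots$. The choice $x=4/5$ shows that $\alpha_q\le(4q+1)/(5^qq!)$. With $q!\ge(q/e)^q\sqrt{2q-1}$,
\[
\rho_q\le\frac{2e\,(4q+1)^{1/q}}{5(2q-1)\sin\frac\pi{2q}}.
\]
This bound decreases in $q$ and is below $0.72$ at $q=5$. \qed

\section{Proof of Theorem \ref{thm_window}}\label{app_window}
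Rescale so that $a=\tau_0=1$. Then $L=3/2$ and $\If=2$. Let $z=y+v$ and fix $\eta\in(0,1/4)$.

\subsection{Upper Bound}
Shift time so that the second window is $[\eta\omega,(1+\eta)\omega]$. Fix $0<\lambda<4/(2+\eta)^2$. On $[0,(1+\eta)\omega]$ define
\[
\mu(t)=\frac\lambda{(1+2\eta)\omega-t},\qquad w=(2+\eta)\mu.
\]
Then $\En(t)=(2+\eta)^2\lambda(\mu(t)-\mu(0))$ and $\mu\le\lambda/(\eta\omega)$. For large $\omega$ it follows that
\begin{equation}\label{budget}
\En(t)+(2-\mu(t))^2\le(2-\mu(0))^2.
\end{equation}
Suppose that, along a sequence $\sigma\to0$, some windowed controllers fail with exponent greater than $(2-\mu(0))^2/2$. Let $\mathbb Q$ be the equivalent measure under which $\sigma W$ has drift $w$ on this interval.

Consider the event $A_t=\{|z(t)|>\mu(t)\}$. The position $y(t+1)$ is the sum of $z(t)$, a control term of size at most $1/2$, and a fresh noise increment. So the failure probability is at least $\mathbb P(A_t)\Phi(-(2-\mu(t))/\sigma)$. If $\mathbb Q(A_t)$ stayed away from zero along a subsequence, the Cameron--Martin formula would give $\mathbb P(A_t)\ge\exp(-\En(t)/(2\sigma^2)-O(1/\sigma))$. By \eqref{budget} this contradicts the supposition.

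Hence $\mathbb Q(A_t)\to0$ for each $t$. Under $\mathbb Q$, the path $z$ is uniformly Lipschitz up to a vanishing Brownian term. Thus $|z|\le\mu+o(1)$ uniformly on the interval, with $\mathbb Q$-probability tending to one. Also $|y(0)|\le3/2$ with probability tending to one, since $\mathbb P$ and $\mathbb Q$ agree up to time $0$.

The drift of $y$ under $\mathbb Q$ is $z-y+w$, so
\[
y(t)\ge-\tfrac32e^{-t}+(1+\eta)\int_0^te^{-r}\mu(t-r)\,dr-o(1).
\]
We have $\mu(t-r)\ge(1-\frac r{\eta\omega})\mu(t)$ and $\mu\ge\frac\lambda{3\omega}$. For large $\omega$, this gives $y\ge(1+\eta/2)\mu-o(1)$ on the window. Then $v=z-y<0$ throughout the window with positive probability, which the class forbids. Therefore
\[
\frac{I_{\Delta,\omega}}{\If}\le\Big(1-\frac{\mu(0)}2\Big)^2=1-\frac\lambda{(1+2\eta)\omega}+O(\omega^{-2}).
\]
The constant $\lambda/(1+2\eta)$ can be taken arbitrarily close to one.

\subsection{Lower Bound}
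For a small $\mu_0>0$, now let
\[
\mu=\mu_0+\En/4,\qquad E=4(1-\mu_0),\qquad H=|z|+v^2/2.
\]
We maintain $H\le\mu$. While $\En\le E$ we have $\mu\le1$, so this gives $|y|\le3/2$ and $|v|\le\sqrt2$.

Choose a smooth function $\theta$ of period $h\le\eta$ with $|\theta|\le1-\eta$, such that
\[
\bar\theta(t):=\theta(t)-\int_0^\infty e^{-r}\theta(t-r)\,dr\ge2-3\eta
\]
on a subinterval $K$ of each period. It suffices to take $h$ small and $\theta=-(1-\eta)$ outside a narrow pulse reaching $1-\eta$. The threshold $\mu_1>0$ below is small depending on $\eta$ and $\theta$. Constants $C$ depend only on $\eta$ and $\theta$.

The default input is the relay $u\in-\Sign z$. When a window opens, say with $v<0$, we use the following modes until $v=0$ and then return to the default. The case $v>0$ is symmetric.
\begin{enumerate}
\item While $\mu<\mu_1$, apply $u\in-\Sign\zeta$, where $\zeta=z-\theta(\mu-v^2/2)$.
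\item Once $\mu\ge\mu_1$, apply the default relay until $H+2|v|\le\mu$, and then brake.
\end{enumerate}

\emph{Step 1: Invariance.} The default relay preserves $H\le\mu$ by \eqref{free}. The braking in mode 2 lasts $|v|\le1/2$, and during it $\dot H\le1+|w|\le2+\dot\mu$. So it preserves the bound as well.

In mode 1, let $m_\pm=\mu-v^2/2\mp z$, so that
\[
\dot m_\pm=(1\mp w/2)^2-(1\pm v)(1\pm u).
\]
For $|v|\le1$, the Cauchy--Schwarz inequality gives
\[
\sum_\pm\sqrt{(1\pm v)(1\pm u)}\le2\le\sum_\pm|1\mp w/2|.
\]
Hence at least one of $\dot m_\pm$ is nonnegative. Put $n_\pm=(1\pm\theta)m_\pm$ and $n=\min\{n_+,n_-\}$, and note that $2\zeta=n_--n_+$. If $\zeta>0$, then $n=n_+$, $u=-1$ and $\dot m_+\ge0$. The case $\zeta<0$ is symmetric. On $\{\zeta=0\}$ we have $\dot n=\dot n_+=\dot n_-$. In all cases $\dot n\ge-C|n|$. So $n\ge0$ persists, which means $H\le\mu$, and in particular $|v|\le\sqrt{2\mu_1}<1$.

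\emph{Step 2: Duration of mode 2.} Under the default relay, $\dot H\le(w^2-u^2)/2$. With $H\le\mu\le1$, this gives $\int u^2\le4$ and $\int w^2\le4$ before braking. So $z\ne0$ for a time of at most $4$. On $\{z=0\}$ we have $v=-u-w$, so $v^2$ integrates to at most $16$ there. On the same set $3|v|\ge H+2|v|>\mu_1$. Including the braking, also if it is caused by $\En=E$, mode 2 lasts at most $t_2=6+144/\mu_1^2$.

\emph{Step 3: Tracking in mode 1.} Suppose that mode 1 runs on $[0,t]$. Write $M=\mu(t)\le\mu_1$ and $F=\int_0^t\mu^2$, and take norms in $L^2[0,t]$. Then $\|w\|^2=4(M-\mu(0))$ and $y(0)^2\le4M$. We have
\[
\dot\zeta=(1+\theta v)u+v+w-\theta w^2/4-\dot\theta(\mu-v^2/2).
\]
For small $\mu_1$ this yields $\frac d{dt}|\zeta|\le-\frac12+\frac54w^2$ on $\{\zeta\ne0\}$. As $|\zeta(0)|\le2M$, that set has measure at most $14M$.

Let $(\Lambda f)(s)=\int_0^se^{r-s}f(r)\,dr$, an operator of norm at most one, and let $g=\Lambda w$. From $\dot y=z-y+w$ we obtain
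\begin{equation}\label{vel}
v(s)=(z-\Lambda z)(s)-g(s)-y(0)e^{-s}.
\end{equation}
Since $|z|\le\mu$, it follows that $\|v\|^2\le C(F+M)$. The error $|z-\theta\mu|$ is at most $2M$ everywhere, and at most $v^2/2\le M$ on $\{\zeta=0\}$. Hence
\[
\|z-\theta\mu\|^2\le56M^3+M\|v\|^2\le C\mu_1(F+M).
\]
Because $\mu$ is nondecreasing,
\[
|\theta\mu-\Lambda(\theta\mu)-\bar\theta\mu|\le\mu-\Lambda\mu=\Lambda\dot\mu+\mu(0)e^{-s},
\]
and the right side has norm at most $M$. With $s_0=\frac12\log(1/\mu_1)$, equation \eqref{vel} therefore becomes
\begin{equation}\label{rem}
v=\bar\theta\mu-g+R,\qquad\int_{[s_0,t]}R^2\le C\mu_1(F+M).
\end{equation}

\emph{Step 4: Duration of mode 1.} Let $\Pi\subseteq[s_0,t]$ be a full period of $\theta$. Since $v<0$, averaging \eqref{rem} over $K$ gives
\[
(2-3\eta)\min_\Pi\mu\le\max_\Pi|g|+C\|R\|_{L^2(\Pi)}.
\]
We square this, multiply by $h$ and sum over $\Pi$, using three facts:
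\begin{align*}
h\max_\Pi g^2&\le(1+h)\int_\Pi(g^2+\dot g^2),\\
\|g\|^2+\|\dot g\|^2&=\|w\|^2-g(t)^2\le4(M-\mu(0)),\\
\sum_\Pi h\min_\Pi\mu^2&\ge F-(s_0+3h)\mu_1M.
\end{align*}
The last holds because $\mu$ is nondecreasing. With $\lambda_\eta=4(1+\eta)^2/(2-3\eta)^2$, the result is
\[
F\le\lambda_\eta(M-\mu(0))+C(1+s_0)\mu_1(F+M).
\]
Since $(1+s_0)\mu_1\to0$ as $\mu_1\to0$, we may fix $\mu_1$ so that $F+\mu(0)\le(\lambda_\eta+\eta)M$.

Thus $Z(t)=F+\mu(0)$ satisfies $\dot Z=M^2\ge Z^2/(\lambda_\eta+\eta)^2$ and $Z(0)\ge\mu_0$. As $Z$ stays finite, mode 1 lasts at most $(\lambda_\eta+\eta)^2/\mu_0$.

Finally, choose $\mu_0=(\lambda_\eta+\eta)^2/(\omega-t_2)$. Then the law stops in every window and rejects $4(1-\mu_0)$ within $3/2$. Its rescaling to a half-width $L'<L$ stops sooner, so Lemma \ref{lem_lower} gives $I_{\Delta,\omega}/\If\ge1-\mu_0$. Since $\lambda_\eta+\eta\to1$ as $\eta\to0$, this matches the upper bound. Neither bound depends on $\Delta$ or $N$. \qed

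\end{document}
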